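# A short convergence proof for two-stage relaxations of min-max estimation problems with full-dimensional near-optimal sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerone, Lasserre, Piga and Regruto treat polynomial min-max problems in two stages. A semidefinite program produces a polynomial upper bound on the inner maximum, and this bound is then minimized. We give a short proof of their convergence theorem under the three conditions on which their argument rests: the uncertainty sets are nonempty, their description is Archimedean, and the near-optimal parameters have positive volume. The idea is that an upper bound which stays too high on the admissible set can be improved by subtracting one fixed polynomial. Putinar's Positivstellensatz is the only substantial result used, and no approximation theorem for the value function is needed. The volume condition is missing from the original statement. An explicit example shows that the statement is false without it.

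## I. INTRODUCTION

Set-membership estimation infers unknown parameters from data whose errors are known only to lie in a given set. When a single estimate is required, it is natural to choose the admissible parameter whose worst-case loss is smallest. Conditional Chebyshev centers and robust projection estimates are both defined in this way, and for polynomial models they lead to nonconvex min-max problems.

Cerone, Lasserre, Piga and Regruto [1] handle both estimators by a two-stage procedure, building on Lasserre's work on parametric, robust and semi-infinite optimization [2]–[4]. Their main result, [1, Theorem 2], says that the best value found converges to the min-max value. When the value function is continuous, it also says that the corresponding estimates accumulate only at optimal ones.

The existing proof has two layers.

1. The polynomial bounds are shown to converge in $L_1$ to the value function. In [2] this is done through measurable selection and duality over measures. The shortest argument we know is based on [5, Theorem 1]. It approximates a semicontinuous function monotonically by continuous ones, and then applies monotone convergence, the Stone–Weierstrass theorem and Putinar's theorem.
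2. An almost uniformly convergent subsequence is extracted and examined on the set of near-optimal parameters. This is done in [1], and earlier in [4, Theorem 3.4].

Here both layers are replaced by one comparison. The optimal values of the first stage decrease to a limit, so late bounds cannot be improved by a fixed amount. A bound that is too high on the admissible set can be so improved, by subtracting an explicit polynomial bump. We never need to know what the limit is. The bump is a variant of Landau's kernel [7], and peaked polynomials of this kind are familiar from measure-based hierarchies [8]. What we contribute is the comparison argument.

The statement in [1] needs one correction. Its proof asserts that the near-optimal parameters form an open set, and hence a set of positive volume. That set is open only relative to the admissible set, which may have volume zero. We make positive volume an explicit hypothesis and show by a counterexample that it cannot be omitted. The related result in [4] does assume that the admissible set is the closure of an open set, which is sufficient.

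Section II states the problem and the assumptions, and Section III contains the whole convergence proof. Section IV presents the counterexample, which is verified in the Appendix.

## II. PROBLEM FORMULATION

### A. The min-max problem

Let $\mathcal M\subset\mathbb R^\ell$ be a nonempty compact semialgebraic set contained in a box

$$\mathcal R=\{\theta:\phi_k(\theta)\ge0,\ k=1,\dots,\ell\},\qquad \phi_k(\theta)=(\overline\theta_k-\theta_k)(\theta_k-\underline\theta_k).$$

In [1], $\mathcal R$ is the smallest such box. Let $\varphi$ be the uniform probability measure on $\mathcal R$. Balls, interiors and boundaries are taken relative to $\mathcal R$, so every ball has positive measure.

Given polynomials $J,d_1,\dots,d_M$ in $(\theta,\alpha)\in\mathbb R^\ell\times\mathbb R^T$, put

$$\mathcal S_\theta=\{\alpha:d_\mu(\theta,\alpha)\ge0,\ \mu=1,\dots,M\},\qquad \mathcal K=\{(\theta,\alpha):\theta\in\mathcal R,\ \alpha\in\mathcal S_\theta\}.$$

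The estimation problem is

$$\textbf{P1:}\qquad J^*=\inf_{\theta\in\mathcal M}\widetilde J(\theta),\qquad\text{where}\quad \widetilde J(\theta)=\max_{\alpha\in\mathcal S_\theta}J(\theta,\alpha).$$

We write an infimum because it need not be attained when $\widetilde J$ is discontinuous.

### B. The two stages

Let $Q_\tau$ be the set of polynomials

$$\sigma_0+\sum_{\mu=1}^M\sigma_\mu d_\mu+\sum_{k=1}^\ell\psi_k\phi_k,$$

where the $\sigma_\mu$ and $\psi_k$ are sums of squares (SOS) in $(\theta,\alpha)$ and each summand has degree at most $2\tau$. The first stage is the semidefinite program

$$\rho_\tau=\inf\Big\{\int p\,d\varphi:\ p\in\mathbb R[\theta],\ \deg p\le2\tau,\ p-J\in Q_\tau\Big\}.\tag{1}$$

Elements of $Q_\tau$ are nonnegative on $\mathcal K$, so every feasible $p$ satisfies $p\ge\widetilde J$ on $\mathcal R$. Given a solution $p_\tau$ of (1), the second stage computes

$$J^*_\tau=\min_{\theta\in\mathcal M}p_\tau(\theta)=p_\tau(\theta^*_\tau),\qquad\theta^*_\tau\in\mathcal M.\tag{2}$$

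### C. Assumptions

**Assumption 1.** $\mathcal S_\theta\ne\emptyset$ for every $\theta\in\mathcal R$.

**Assumption 2.** $C-\|\theta\|^2-\|\alpha\|^2\in Q_\tau$ for some constant $C$ and some $\tau$.

**Assumption 3.** For every $\epsilon>0$, the set $\mathbf B(\epsilon)=\{\theta\in\mathcal M:\widetilde J(\theta)<J^*+\epsilon\}$ has positive $\varphi$-measure.

Assumption 1 is stated in [1]. Assumption 2 is the Archimedean condition, which [1] inherits from [2] and uses when it applies Putinar's theorem. It makes $\mathcal K$ compact. For compact $\mathcal K$ it can always be arranged by adding a redundant ball constraint. Assumption 3 is exactly the claim "$\kappa>0$" in the proof of [1, Theorem 2].

## III. CONVERGENCE OF THE SEMIDEFINITE RELAXATION APPROACH

### A. Two ingredients

The first ingredient is the standard positivity certificate, on which the earlier proofs also rely.

**Theorem 1** (Putinar [6]). *Under Assumption 2, every polynomial that is strictly positive on $\mathcal K$ belongs to $Q_\tau$ for all large $\tau$.*

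In particular, a large constant is feasible in (1) for large $\tau$. Let $\tau_0$ be the first order at which (1) is feasible. The second ingredient is the bump.

**Lemma 1.** *For every ball $U=\{\theta\in\mathcal R:\|\theta-c\|<r\}$, with $c\in\mathcal R$ and $r>0$, there is a polynomial $h$ such that*

$$h<1\ \text{ on }\mathcal R,\qquad h<0\ \text{ on }\mathcal R\setminus U,\qquad\int h\,d\varphi>0.$$

*Proof.* Take $D>\operatorname{diam}\mathcal R$ and set $u(\theta)=1+(r^2-\|\theta-c\|^2)/D^2$. Then $0<u\le u(c)$ on $\mathcal R$, and $u\le1$ outside $U$. On the concentric ball of radius $r/2$ we have $u\ge1+3r^2/(4D^2)$, so $\int u^n d\varphi>2$ for some $n$. Take $h=(u^n-2)/u(c)^n$. ∎

### B. The convergence theorem

**Theorem 2.** *Let Assumptions 1–3 hold. For $\tau\ge\tau_0$, let $p_\tau$ be optimal in (1), or more generally feasible with $\int p_\tau\,d\varphi-\rho_\tau\to0$. Let $\widehat J_\tau=\min_{\tau_0\le k\le\tau}J^*_k$, attained at $k=k(\tau)$. Then*

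$$\lim_{\tau\to\infty}J^*_\tau=\lim_{\tau\to\infty}\widehat J_\tau=J^*.\tag{3}$$

*If moreover $\widetilde J$ is continuous on $\mathcal M$, every accumulation point of $(\theta^*_{k(\tau)})$ is a global minimizer of* **P1**. *In that case, if the minimizer is unique, $\theta^*_{k(\tau)}$ converges to it.*

*Proof.* The numbers $\rho_\tau$ are nonincreasing, and by Assumption 1 they are at least $\min_{\mathcal K}J$. Hence they have a finite limit $\rho$, and $\int p_\tau\,d\varphi\to\rho$. By Theorem 1, a polynomial $q(\theta)$ that strictly exceeds $\widetilde J$ on $\mathcal R$ is feasible in (1) at some order. Therefore

$$q>\widetilde J\ \text{ on }\mathcal R\quad\Longrightarrow\quad\int q\,d\varphi\ge\rho.\tag{4}$$

Fix $\epsilon>0$. The boundary of $\mathcal M$ lies in the zero sets of finitely many polynomials that do not vanish identically on $\mathcal R$, so it has measure zero. Thus $\mathbf B(\epsilon)$ contains an interior point of $\mathcal M$. The set $\{\widetilde J\ge J^*+\epsilon\}$ is closed, being the projection of the compact set $\mathcal K\cap\{J\ge J^*+\epsilon\}$. So $\mathbf B(\epsilon)$ contains a ball $U$ around that point. Let $h$ be given by Lemma 1 for $U$. It does not depend on $\tau$.

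Suppose that $J^*_\tau\ge J^*+2\epsilon$ for some $\tau$. Then

$$p_\tau-\epsilon h>J^*+\epsilon>\widetilde J\quad\text{on }U,\qquad\qquad p_\tau-\epsilon h>p_\tau\ge\widetilde J\quad\text{on }\mathcal R\setminus U.$$

Applying (4) to $q=p_\tau-\epsilon h$ gives

$$\int p_\tau\,d\varphi-\rho\ \ge\ \epsilon\int h\,d\varphi\ >\ 0.$$

The left side tends to zero, so this can happen for only finitely many $\tau$. Hence $\limsup J^*_\tau\le J^*$. Together with

$$J^*\le\widetilde J(\theta^*_{k(\tau)})\le p_{k(\tau)}(\theta^*_{k(\tau)})=\widehat J_\tau\le J^*_\tau,$$

this proves (3) and shows that $\widetilde J(\theta^*_{k(\tau)})\to J^*$.

If $\widetilde J$ is continuous on $\mathcal M$, it therefore equals $J^*$ at every accumulation point. Finally, a sequence in the compact set $\mathcal M$ with only one accumulation point converges. ∎

**Remark 1.** Theorem 2 contains all the conclusions of [1, Theorem 2]. We read the continuity hypothesis there as covering both statements about minimizers, since the proof in [1] uses it for both. Nearly optimal solutions are allowed, so the attainment result [1, Lemma 1] is not needed. The first limit in (3) shows that taking the best value so far is also unnecessary. This last fact could alternatively be deduced from $L_1$ convergence, by averaging over $\mathbf B(\epsilon)$.

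**Remark 2.** Assumption 3 holds whenever $\mathcal M$ is the closure of its interior. Indeed, $\mathbf B(\epsilon)$ is nonempty and open relative to $\mathcal M$, so it then contains a ball.

Other sets can be treated by thickening, provided $\widetilde J$ is continuous on $\mathcal R$. This is the case when $\mathcal S_\theta$ does not depend on $\theta$, as in the two estimation problems of [1]. The compact semialgebraic set $\{\theta\in\mathcal R:\operatorname{dist}(\theta,\mathcal M)\le\delta\}$ is the closure of its interior, so Theorem 2 applies to it. By uniform continuity, its min-max value tends to $J^*$ as $\delta\downarrow0$.

## IV. A COUNTEREXAMPLE

This section shows that Assumption 3 cannot be removed. It plays no part in the proof above.

Take $\ell=5$, $T=1$ and $\mathcal R=[-1,1]^5$, so that $\phi_k=1-\theta_k^2$. Let $J=\alpha+\theta_1^4$, with constraints

$$\alpha-\alpha^2\ge0,\qquad\alpha\theta_k\ge0,\qquad-\alpha\theta_k\ge0\qquad(k=1,\dots,5).$$

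The admissible set is

$$\mathcal M=\{x,e,-e\},\qquad x=(0,1,1,1,1),\qquad e=(1,1,1,1,1),$$

and $\mathcal R$ is the smallest box containing it.

Here $\mathcal S_0=[0,1]$, and $\mathcal S_\theta=\{0\}$ for $\theta\ne0$, so Assumption 1 holds. Assumption 2 follows from

$$6-\|\theta\|^2-\alpha^2=(1-\alpha)^2+2(\alpha-\alpha^2)+\sum_k\phi_k.$$

We have $\widetilde J(0)=1$, and $\widetilde J(\theta)=\theta_1^4$ elsewhere. Thus $\widetilde J$ is continuous on $\mathcal M$, and $J^*=0$ is attained only at $x$.

**Proposition 1.** *In this example, (1) is infeasible for $\tau<2$. For every $\tau\ge2$ it has an optimal solution $p_\tau$ with $J^*_\tau\ge(16/243)^2$. For these solutions, $\widehat J_\tau$ does not converge to $J^*$.*

The proof is in the Appendix. The spike of $\widetilde J$ at the origin forces the optimal polynomials to oscillate, and the oscillation does not die out at the boundary point $x$.

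**Remark 3.** In this example $\mathcal K$ has empty interior. Nonempty interior is not a hypothesis of [1, Theorem 2]. It appears in [1, Lemma 1] only as a sufficient condition for (1) to have optimal solutions, and here they are exhibited directly.

## V. CONCLUSIONS

For nonempty uncertainty sets with an Archimedean description, the two-stage procedure of [1] converges whenever the near-optimal parameters have positive volume. The proof needs only Putinar's theorem, the monotonicity of the first-stage values and one polynomial bump. Without the volume condition, the computed values can stay a fixed distance above the optimum at every order.

## APPENDIX

### Proof of Proposition 1

For $\tau<2$, the polynomial $p-J$ has degree four and cannot lie in $Q_\tau$. Fix $\tau\ge2$.

*The candidate.* Put $N=\tau$ for the weight $w=1$, and $N=\tau-1$ for the weight $w=\phi_1$. Let $(\pi_\beta)$ be the product orthonormal polynomials of the measure $w\,d\varphi$, and define

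$$H_w(\theta)=\sum_{|\beta|\le N}\pi_\beta(0)\pi_\beta(\theta).$$

Expanding $s$ in this basis and applying the Cauchy–Schwarz inequality gives the classical extremal property of the Christoffel function [9]:

$$\int ws^2\,d\varphi\ge\frac{s(0)^2}{H_w(0)}\qquad(\deg s\le N),\tag{5}$$

with equality for $s_w=H_w/H_w(0)$. From now on let $w\in\{1,\phi_1\}$ be a weight with the larger value of $H_w(0)$, and set

$$p_\tau=\theta_1^4+ws_w^2.$$

*Feasibility.* Expanding the square shows that

$$p_\tau-J=w(s_w-\alpha)^2+(\alpha-\alpha^2)+\alpha r,\qquad r=2(ws_w-1)-\alpha(w-1).$$

The first two terms lie in $Q_\tau$. The polynomial $r$ has degree at most $\tau+1$ and vanishes when $\theta=0$. Hence $r=\sum_k\theta_kr_k$ with $\deg r_k\le\tau\le2\tau-2$.

Every monomial of degree at most $2\tau-2$ is a product $fg$ of monomials of degree at most $\tau-1$, and $4fg=(f+g)^2-(f-g)^2$. So each $r_k$ is a difference of two SOS polynomials of degree at most $2\tau-2$. The constraints $\pm\alpha\theta_k\ge0$ then give $\alpha r\in Q_\tau$.

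*Optimality.* Let $p$ be feasible. Setting $\alpha=0$ in its certificate writes $p-\theta_1^4$ as a sum of terms $vs^2$ of degree at most $2\tau$, with $v\in\{1,\phi_1,\dots,\phi_5\}$. By (5), the symmetry of the cube and the choice of $w$, each term has integral at least $s(0)^2/H_w(0)$. Since $v(0)=1$ and $p(0)\ge\widetilde J(0)=1$,

$$\int(p-\theta_1^4)\,d\varphi\ge\frac{p(0)}{H_w(0)}\ge\frac1{H_w(0)}=\int(p_\tau-\theta_1^4)\,d\varphi.$$

*The values on $\mathcal M$.* Clearly $p_\tau(\pm e)\ge1$ and $p_\tau(x)=s_w(x)^2$. It remains to show that $|s_w(x)|\ge16/243$.

We use standard facts about the Legendre polynomials $P_j$ [9]. The orthonormal polynomials on $[-1,1]$ for the measures $dt/2$ and $(1-t^2)\,dt/2$ are, respectively,

$$\sqrt{2j+1}\,P_j\qquad\text{and}\qquad\sqrt{\frac{2j+3}{(j+1)(j+2)}}\,P'_{j+1}.$$

Those of odd degree vanish at $0$. With $c_j=4^{-j}\binom{2j}{j}$, we have

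$$P_j(1)=1,\qquad P_{2j}(0)=(-1)^jc_j,\qquad P'_{2j+1}(0)=(2j+1)P_{2j}(0).$$

The squared values at $0$ of the two orthonormal polynomials of degree $2j$ are therefore

$$a_j=(4j+1)c_j^2,\qquad b_j=(4j+3)c_jc_{j+1}.$$

From $c_{j+1}/c_j=(2j+1)/(2j+2)$ we obtain

$$\frac{a_{j+1}}{a_j}=1+\frac1{(4j+1)(2j+2)^2},\qquad\frac{b_{j+1}}{b_j}=1-\frac3{(4j+3)(2j+2)(2j+4)},\qquad\frac{b_j}{a_j}=1+\frac1{(4j+1)(2j+2)}.$$

Since $a_0=1$ and $b_0=3/2$, both sequences are monotone and lie in $[1,3/2]$.

Let $v_j=a_j$ if $w=1$, and $v_j=b_j$ if $w=\phi_1$. Put $A(z)=\sum a_jz^j$ and $V(z)=\sum v_jz^j$. Applying $1+4z\,\frac{d}{dz}$ to $\sum c_j(-z)^j=(1+z)^{-1/2}$ gives

$$G(z):=\sum_j(4j+1)P_{2j}(0)P_{2j}(1)z^j=\frac{1-z}{(1+z)^{3/2}}.$$

Let $n=\lfloor N/2\rfloor$, and write $[z^n]$ for the coefficient of $z^n$. Only multi-indices with all entries even contribute to $H_w$, so

$$H_w(0)=[z^n]\frac{V(z)A(z)^4}{1-z}\le\Big(\frac32\Big)^5\binom{n+5}{5},\qquad H_w(x)=[z^n]\frac{V(z)G(z)^4}{1-z}.$$

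Replacing $z$ by $-z$ in the second formula yields

$$(-1)^nH_w(x)=[z^n]\left(\frac{(1+z)V(-z)}{1-z}\cdot\frac{(1+z)^2}{(1-z)^5}\right).$$

The $j$-th coefficient of the first factor is $v_0+\sum_{i=1}^j(-1)^i(v_i-v_{i-1})$. This is at least $1/2$, because $v_0\ge1$ and $(v_i)$ has total variation at most $1/2$. The coefficients of the second factor are at least those of $(1-z)^{-5}$. Hence $|H_w(x)|\ge\frac12\binom{n+5}{5}$, and

$$|s_w(x)|\ge\frac12\Big(\frac23\Big)^5=\frac{16}{243}.\qquad∎$$

## REFERENCES

[1] V. Cerone, J.-B. Lasserre, D. Piga and D. Regruto, "A unified framework for solving a general class of conditional and robust set-membership estimation problems," *IEEE Trans. Automat. Control*, vol. 59, 2014. arXiv:1408.0532.

[2] J. B. Lasserre, "A 'joint+marginal' approach to parametric polynomial optimization," *SIAM J. Optim.*, vol. 20, pp. 1995–2022, 2010. arXiv:0905.2497.

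[3] J. B. Lasserre, "Min-max and robust polynomial optimization," *J. Global Optim.*, vol. 51, pp. 1–10, 2011.

[4] J. B. Lasserre, "An algorithm for semi-infinite polynomial optimization," *TOP*, vol. 20, 2012. arXiv:1101.4122.

[5] J. B. Lasserre, "Tractable approximations of sets defined with quantifiers," *Math. Program.*, vol. 151, 2015. arXiv:1410.7187.

[6] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, pp. 969–984, 1993.

[7] E. Landau, "Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion," *Rend. Circ. Mat. Palermo*, vol. 25, pp. 337–345, 1908.

[8] L. Slot and M. Laurent, "Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets," *Math. Program.*, vol. 193, 2022. arXiv:1905.08142.

[9] G. Szegő, *Orthogonal Polynomials*, 4th ed. Providence, RI: American Mathematical Society, 1975.
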